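\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{times,amsmath,amsfonts,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}

\title{The Price of Guaranteed Convergence\\ for Reward-Based Multi-Agent Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hussain, Belardinelli and Piliouras showed that smooth Q-Learning converges to a unique equilibrium in every $N$-player game with influence bound $\delta$ once the exploration rate exceeds $L=\delta(N-1)$. We determine what such a guarantee must cost agents who observe only their own rewards. Take payoffs in $[0,1]$ and $n$ actions, and consider deterministic rules which, in every such game, have a rest point and converge to a unique strategy profile. As $n\to\infty$, their optimal worst-case exploitability is $(1+o(1))\Psi(L\ln n)$, where $\Psi(s)=s/4$ for $s\le2$ and $\Psi(s)=1-1/s$ for $s\ge2$. The lower bound allows any number of auxiliary states. For $L\ln n\le2$, the optimum is asymptotically a quarter of the cost of the cited guarantee, and half that of the best tuning of Q-Learning.

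We then study two weaker guarantees in games with many players. For randomised algorithms without a shared clock or shared randomness, we characterise, for every fixed $n$ and $L$, the loss at which the time needed to forget initial conditions jumps from $O(\ln N)$ to $e^{\Omega(N)}$. For a common smooth rule which is stable under constant rewards, asking only for local stability replaces $L$ by $2L/3$, asymptotically in $n$. Below this level there are games in which almost no trajectory converges. With two actions and $L\le2$, these two thresholds are exactly $L/8$ and $L/12$.
\end{abstract}

\section{Introduction}

A system of learning agents is easiest to trust when it settles down, and when the place at which it settles does not depend on how it was started. Hussain, Belardinelli and Piliouras \cite{hbp} asked whether some learning dynamic has both properties in all games. They proved that smooth Q-Learning does, provided that every exploration rate exceeds $L=\delta(N-1)$. Here $\delta$ bounds the effect of one agent's action on the reward of another.

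They also pointed out that this theorem gives no information on performance, and their experiments show welfare falling as exploration grows. The loss can be severe. With $n$ actions and payoffs in $[0,1]$, an agent who explores at rate $L$ may forgo about $\min\{1,L\ln n\}$. Part of this could be slack in the analysis, and part could be a defect of Q-Learning which momentum, longer memory or adaptive exploration would remove. This leads to the question we study:
\begin{center}
\textit{How much payoff must be given up to guarantee convergence, whichever learning rule is used?}
\end{center}

\paragraph*{Main Contribution.} We answer this for rules which, like Q-Learning, are driven by the agent's own rewards. Throughout, payoffs lie in $[0,1]$ and
\[
\Psi(s)=\begin{cases}s/4,&0<s\le2,\\ 1-1/s,&s\ge2.\end{cases}
\]
Our first result concerns deterministic rules which always have a rest point and a unique limiting strategy profile. Their optimal exploitability is $(1+o(1))\Psi(L\ln n)$ as $n\to\infty$, uniformly in $N$ and $L$ (Theorem~\ref{thm:unique}). For $L\ln n\le2$, the guarantee of \cite{hbp} can therefore be improved by an asymptotic factor of four, and no further. One factor of two comes from tuning Q-Learning. The other requires a different choice rule.

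Neither randomisation nor giving up uniqueness removes this cost when $N$ is large. Randomised algorithms without a shared clock or shared randomness face the same asymptotic threshold. Below it, they remember their initial condition for exponentially long in some game (Theorem~\ref{thm:forget}). If all agents use one smooth rule, fixed independently of $N$ and stable under constant rewards, then local stability alone costs $(1+o(1))\Psi(\frac23L\ln n)$ (Theorem~\ref{thm:stable}).

\paragraph*{Related Work.} The condition of \cite{hbp} builds on the uniqueness theorem of Melo \cite{melo}. It has since been refined for network games \cite{network}, and Wang \cite{wang} found the sharp Euclidean condition for affine logit systems, gaining a factor of two from the covariance form of the softmax derivative. These works give conditions for particular dynamics or response models, whereas we optimise over the rule.

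Impossibility results for whole classes of dynamics go back to Hart and Mas-Colell \cite{hm}. They have been developed for higher-order reward-based rules in \cite{ts1,ts2,ags}, where the target is an exact Nash equilibrium. Milionis et al.\ \cite{mpps} treat approximate equilibria, for dynamics which must rest at all of them. On the positive side, Goldberg, Marmolejo-Coss\'io and Wu \cite{gmw} give a reward-based dynamic with exploitability $1/8$ in two-action games with $\delta=1/N$. Theorem~\ref{thm:forget} shows that this constant cannot be lowered by algorithms which forget their initial state in subexponential time. We know of no earlier matching bounds on the cost of convergence over general reward-based rules.

The closest technical work is that of Epasto et al.\ \cite{emmz} on Lipschitz soft-max functions. They show that the product of the additive loss and the $(\ell_\infty,\ell_1)$-Lipschitz constant is at least $\frac14\log_2n$, and that this order is attained; see also \cite{sg} on smoothing the maximum. We show that each of our three dynamical guarantees forces a Lipschitz condition of this kind. We then evaluate its cost, with the leading constant, for bounded rewards.

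Several tools are borrowed. Logit responses with a random precision appear in \cite{rpc}. We use Stein's exchangeable pairs \cite{stein} and Dobrushin's coupling \cite{dobrushin}, and the dichotomy in Theorem~\ref{thm:forget} parallels that of the Curie--Weiss model \cite{llp}. The factor $2/3$ comes from Gr\"unbaum's projection constant $4/3$ \cite{cl,dl}. Projection constants are used in a similar way to bound graph eigenvalues in \cite{stw}.

Section~\ref{sec:prelim} sets up the models, Section~\ref{sec:results} gives the three theorems, and Section~\ref{sec:ql} compares them with Q-Learning. Deferred proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game Model}

There are $N\ge2$ agents, each with action set $[n]$, $n\ge2$, and payoff function $u_k:[n]^N\to[0,1]$. A strategy is a point of the probability simplex $\Delta\subset\R^n$. We write $x(S)=\sum_{i\in S}x_i$ and
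\[
\TV(x,x')=\tfrac12\|x-x'\|_1=\max_{S\subseteq[n]}\big(x'(S)-x(S)\big).
\]
At a strategy profile $x\in\Delta^N$, the \emph{reward} $r_{ki}(x)$ is the expected payoff of agent $k$ for action $i$.

\begin{definition}[Influence Bound \cite{melo,hbp}]
The influence bound of a game is the largest change in any payoff $u_k$ caused by changing the action of one agent $l\ne k$. For $L>0$, the class $\G(N,n,L)$ consists of the games with influence bound at most $\delta:=L/(N-1)$.
\end{definition}

Changing one opponent's strategy at a time shows that in these games
\begin{equation}\label{eq:lip}
\|r_k(x)-r_k(x')\|_\infty\le\delta\sum_{l\ne k}\TV(x_l,x'_l).
\end{equation}
The \emph{loss} of a strategy $x_k$ against a reward vector $b$ is $\ell(x_k,b)=\max_ib_i-\langle x_k,b\rangle$. The \emph{exploitability} of a profile is $\max_k\ell(x_k,r_k(x))$. It vanishes exactly at Nash equilibria.

\subsection{Learning Model}

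A \emph{deterministic rule} for agent $k$ has a state $z_k$ in a subset $Z_k$ of a Euclidean space of any dimension, and takes the form
\begin{equation}\label{eq:rule}
\dot z_k=F_k(z_k,r_k(x)),\qquad x_k=G_k(z_k).
\end{equation}
The maps $F_k,G_k$ may depend on $N,n,L$, but not otherwise on the game. Write $\pi_\beta(y)_i=e^{\beta y_i}/\sum_je^{\beta y_j}$. On the interior of the simplex, Q-Learning with exploration rate $T_k$ is the rule $\dot y_k=T_k(r_k-y_k)$, $x_k=\pi_{1/T_k}(y_k)$.

\begin{definition}[Price of Unique Convergence]
A family of rules, one for each agent, is \emph{uniquely convergent} if, in every game of $\G(N,n,L)$, the system \eqref{eq:rule} has a rest point and $x(t)$ has the same limit along all solutions. Its \emph{cost} is the supremum, over these games, of the exploitability of the limit. We write $P(N,n,L)$ for the infimum of the cost over uniquely convergent families.
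\end{definition}

\paragraph{Randomised Algorithms.} A \emph{randomised algorithm} runs in discrete time on an arbitrary measurable state space with a designated starting state. The state determines the action $a_k(t)$. The next state is drawn, independently of the other agents, from a Markov kernel which depends on the current state and on the vector $(u_k(i,a_{-k}(t)))_{i\in[n]}$. This includes algorithms which use only the payoff of the action played. Any clock is part of the agent's private state.

Run the algorithm from its starting state against a constant vector $b\in[0,1]^n$, and let $\bar x^H(b)$ be the average law of its first $H$ actions. Its \emph{loss} is
\[
\sup_b\ \limsup_{H\to\infty}\ \ell(\bar x^H(b),b).
\]
The \emph{forgetting time} of a game is the least $t$ for which, from any two joint initial states, the laws of the joint action $a(t)$ are within total variation distance $1/2$.

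\subsection{Choice Maps}

A \emph{choice map} is any function $\sigma:[0,1]^n\to\Delta$. Its \emph{loss} is $\sup_b\ell(\sigma(b),b)$, and its \emph{gain} is its Lipschitz constant from $\|\cdot\|_\infty$ to $\TV$. Define
\[
\rho_n(L)=\inf\{\text{loss of }\sigma\ :\ \sigma\text{ has gain at most }1/L\}.
\]
This is nondecreasing in $L$. Mixing two choice maps shows that it is convex in $1/L$, and so it is continuous for $L>0$.

Our main example averages the Boltzmann policy over inverse temperatures:
\begin{equation}\label{eq:mixed}
\sigma_L(y)=\frac{1-\alpha}{n}\one+\frac{\alpha}{\bar\beta}\int_0^{\bar\beta}\pi_\beta(y)\,d\beta,
\qquad \alpha=\min\Big\{1,\frac2{L\ln n}\Big\},\quad\bar\beta=\frac4{\alpha L}.
\end{equation}

\begin{proposition}\label{prop:rho}
The map $\sigma_L$ has gain at most $1/L$ and loss at most $\Psi(L\ln n)$. For every $L>0$,
\[
\theta_n^2\,\Psi(L\ln n)\le\rho_n(L)\le\Psi(L\ln n),
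\qquad\theta_n:=\max\Big\{0,\ 1-\frac{1+3\ln\lceil\ln^2n\rceil}{\ln n}\Big\}.
\]
In addition, $\rho_2(L)=L/8$ for $L\le2$.
\end{proposition}

The proof is in the Appendix. Note that $\theta_n\to1$. We also need the fact that maps with smaller loss are all steep at one common scale.

\begin{lemma}\label{lem:steep}
Let $\varepsilon<\rho_n(L)$. There is $h=h(n,L,\varepsilon)>0$ such that every choice map $\sigma$ with loss at most $\varepsilon$ admits $b,b'$ with $\|b-b'\|_\infty\le h$ and $\TV(\sigma(b),\sigma(b'))>h/L$.
\end{lemma}

\begin{proof}
Otherwise there is a counterexample $\sigma^j$ for each $h=1/j$. Subdividing segments gives $\TV(\sigma^j(b),\sigma^j(b'))\le(\|b-b'\|_\infty+1/j)/L$ for all $b,b'$. By Tychonoff's theorem, the sequence has a cluster point in the topology of pointwise convergence. This map has gain at most $1/L$ and loss at most $\varepsilon$, a contradiction.
\end{proof}

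\section{Limits of Reward-Based Learning}\label{sec:results}

The three lower bounds share a principle. A rule which performs well against constant rewards must somewhere respond steeply to them. We build a game which feeds that response back to the agents.

\subsection{Convergence to a Unique Equilibrium}

\begin{theorem}\label{thm:unique}
For all $N,n\ge2$ and $L>0$,
\[
(1-2L)\rho_n(L)\le P(N,n,L)\le\rho_n(L).
\]
Moreover, with an absolute constant $C$,
\[
\Big(1-\frac C{\sqrt{\ln n}}\Big)\Psi(L\ln n)\le P(N,n,L)\le\Psi(L\ln n).
\]
\end{theorem}

The lower bound uses the following construction.

\begin{lemma}\label{lem:embed}
Let $L<1/2$ and $h>0$. For each $k$, let $b_k,b_k'\in[L,1-L]^n$ and $x_k,x_k'\in\Delta$ satisfy $\|b_k-b_k'\|_\infty\le h$ and $\TV(x_k,x_k')\ge h/L$. Then some polymatrix game in $\G(N,n,L)$ has $r_k(x)=b_k$ and $r_k(x')=b_k'$ for all $k$.
\end{lemma}

\begin{proof}
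Choose $S_l$ with $x_l'(S_l)-x_l(S_l)=\TV(x_l,x_l')$. Put $D_k=\sum_{l\ne k}\TV(x_l,x_l')$, so that $D_k\ge h/\delta$, and define
\[
u_k(i,a_{-k})=b_{ki}+\frac{b'_{ki}-b_{ki}}{D_k}\sum_{l\ne k}\big(\one[a_l\in S_l]-x_l(S_l)\big).
\]
The coefficient of the sum has absolute value at most $\delta$. Hence the influence bound is at most $\delta$, and the payoff is within $L$ of $b_{ki}$, so it lies in $[0,1]$. The sum has mean $0$ under $x$ and mean $D_k$ under $x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
\textbf{Step 1: A Convergent Rule.} Let $L'>L$ and let $\sigma$ have gain at most $1/L'$. Consider the rule
\begin{equation}\label{eq:score}
\dot y_k=r_k(x)-y_k,\qquad x_k=\sigma(y_k),
\end{equation}
for which $[0,1]^n$ is forward invariant. By \eqref{eq:lip}, the map $y\mapsto r(\sigma(y_1),\dots,\sigma(y_N))$ contracts the supremum norm by the factor $L/L'$. Let $\bar y$ be its fixed point. Variation of constants and Gr\"onwall's inequality give
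\[
\|y(t)-\bar y\|_\infty\le e^{-(1-L/L')t}\|y(0)-\bar y\|_\infty.
\]
The limit satisfies $\bar x_k=\sigma(r_k(\bar x))$, so its exploitability is at most the loss of $\sigma$. Optimising over $\sigma$ and letting $L'\downarrow L$ gives $P\le\rho_n(L)$.

\textbf{Step 2: Two Rest Points.} We may assume $L<1/2$. Suppose that a uniquely convergent family has cost $\varepsilon<(1-2L)\rho_n(L)$. For $b\in[0,1]^n$, let $\Gamma_b$ be the game in which action $i$ always pays $b_i$. Choose a rest point $(z_k(b))_k$ in $\Gamma_b$ and put $\sigma_k(b)=G_k(z_k(b))$. Then $F_k(z_k(b),b)=0$. A rest point is itself a solution, so each $\sigma_k$ has loss at most $\varepsilon$.

The choice maps $c\mapsto\sigma_k(L\one+(1-2L)c)$ have loss at most $\varepsilon/(1-2L)<\rho_n(L)$. Lemma~\ref{lem:steep} therefore gives a common $h$ and vectors $b_k,b_k'\in[L,1-L]^n$ with
\[
\|b_k-b_k'\|_\infty\le h,\qquad\TV(\sigma_k(b_k),\sigma_k(b_k'))>h/L.
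\]
Apply Lemma~\ref{lem:embed} with $x_k=\sigma_k(b_k)$ and $x_k'=\sigma_k(b_k')$. In the resulting game, both $(z_k(b_k))_k$ and $(z_k(b_k'))_k$ are rest points. Their strategy profiles differ, which contradicts unique convergence.

\textbf{Step 3: Uniformity in $L$.} By enlarging $C$, we may assume $\ln n>4$. Put $L_0=\min\{L,1/\sqrt{\ln n}\}$. Since $\G(N,n,L_0)\subseteq\G(N,n,L)$, Step 2 and Proposition~\ref{prop:rho} give
\[
P(N,n,L)\ge(1-2L_0)\,\theta_n^2\,\Psi(L_0\ln n).
\]
We have $\Psi(L_0\ln n)\ge(1-1/\sqrt{\ln n})\Psi(L\ln n)$, because $1-1/s\le\Psi(s)\le1$ for all $s$. Also $1-\theta_n=O(1/\sqrt{\ln n})$, and the claim follows.
\end{proof}

\begin{remark}
Step 2 uses only rest points, so it applies unchanged in discrete time and requires no continuity of the rules. It also has a consequence for welfare. If all agents use the same rule, they suffer the same loss in $\Gamma_b$. The worst-case gap between Nash welfare and the Time Averaged Social Welfare of \cite{hbp} is then at least $(1-o(1))N\Psi(L\ln n)$.
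\end{remark}

\subsection{Forgetting through Randomisation}

Adding noise can make the long-run outcome unique. The next theorem shows that, below the same threshold, the agents may have to wait exponentially long for this to take effect.

\begin{theorem}\label{thm:forget}
Fix $n\ge2$, $L>0$ and $\varepsilon\ge0$.
\begin{enumerate}
\item[(a)] If $\varepsilon<\rho_n(L)$, there are $c,N_0>0$ with the following property. Whenever $N\ge N_0$ agents use randomised algorithms of loss at most $\varepsilon$, some game in $\G(N,n,L)$ has forgetting time at least $e^{cN}$. The algorithms may differ between agents and may depend on $N$.
\item[(b)] If $\varepsilon>\rho_n(L)$, there is a randomised algorithm of loss at most $\varepsilon$ which, when used by all agents, gives forgetting time $O(\ln N)$ in every game of $\G(N,n,L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: A Game with Two Plateaus.} For (a), choose $\eta\in(0,1)$ so that $L'=(1-\eta)L$ satisfies $\varepsilon<\rho_n(L')$. Let $h=h(n,L',\varepsilon)$ be given by Lemma~\ref{lem:steep} and put $\gamma=h/L'$. For each agent and each $b$, let $\sigma_k(b)$ be a limit point of $\bar x_k^H(b)$. The choice map $\sigma_k$ has loss at most $\varepsilon$. Hence there are $b_k,b_k'$ and $S_k\subseteq[n]$ with
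\[
\|b_k-b_k'\|_\infty\le h,\qquad p_k:=\sigma_k(b_k)(S_k),\qquad\sigma_k(b_k')(S_k)\ge p_k+\gamma.
\]
Let $\chi$ equal $0$ on $(-\infty,\eta\gamma/2]$, equal $1$ on $[\gamma-\eta\gamma/2,\infty)$, and be affine in between. Its slope there is $1/((1-\eta)\gamma)=L/h$. Define
\[
X_k=\frac1{N-1}\sum_{l\ne k}\big(\one[a_l\in S_l]-p_l\big),\qquad
u_k(i,a_{-k})=b_{ki}+(b'_{ki}-b_{ki})\chi(X_k).
\]
The payoffs lie in $[0,1]$, and the influence bound is at most $L/(N-1)$.

\textbf{Step 2: Persistence on Each Plateau.} Fix a time $t_0$. Independently for each $k$, run algorithm $k$ against the constant vector $b_k$ for a uniformly random number of steps in $\{0,\dots,H_k-1\}$. Use the resulting state as its initial state.

First suppose that each agent goes on receiving $b_k$, whatever the others do. The agents are then independent. At each time $t\le t_0$, the law of $a_k(t)$ is within total variation distance $t_0/H_k$ of $\bar x_k^{H_k}(b_k)$. We can choose $H_k$ so that these laws are within $\eta\gamma/4$ of $\sigma_k(b_k)$. Hoeffding's inequality gives
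\[
\Pr\big(X_k(t)>\eta\gamma/2\big)\le q:=\exp\big(-\eta^2\gamma^2(N-1)/8\big).
\]
Until one of these events occurs, the true rewards in the game are exactly $b_k$. We may therefore couple the true process with the independent one up to and including the first such time. It follows that, in the game, $X_1(t_0)\le\eta\gamma/2$ with probability at least $1-N(t_0+1)q$.

The same argument with $b_k'$ gives an initial distribution under which $X_1(t_0)\ge\gamma-\eta\gamma/2$ with at least this probability. Suppose $N(t_0+1)q<1/4$. Then the event $\{X_1(t_0)\le\eta\gamma/2\}$ has probability above $3/4$ from some initial state and below $1/4$ from another. Thus the forgetting time is at least $1/(4Nq)-1$, which proves (a).

\textbf{Step 3: Fast Forgetting.} For (b), choose $L'>L$ and a choice map $\sigma$ with gain at most $1/L'$ and loss at most $\varepsilon$. Let the state be the current action, and draw $a_k(t+1)$ from $\sigma(r_k(a(t)))$. Couple two copies of the process optimally, agent by agent. By \eqref{eq:lip}, the conditional probability that the copies of agent $k$ disagree at time $t+1$ is at most $\delta/L'$ times the number of other agents who disagree at time $t$. The expected number of disagreements at time $t$ is therefore at most $N(L/L')^t$.
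\end{proof}

\subsection{Stability without Uniqueness}

We now allow many equilibria and ask only that one of them be locally stable. All agents use one deterministic rule $(Z,F,G)$, fixed independently of $N$, which satisfies the following assumption. Q-Learning satisfies it at every positive exploration rate.

\begin{assumption}\label{ass:regular}
\leavevmode
\begin{enumerate}
\item The set $Z$ is open, and the maps $F$ and $G$ are $C^2$ on $Z\times\R^n$ and $Z$ respectively.
\item Under any continuous reward signal in $[0,1]^n$, each forward solution stays in a compact subset of $Z$.
\item For each constant $b\in[0,1]^n$, the equation $\dot z=F(z,b)$ has a globally attracting rest point $z(b)$, at which all eigenvalues of $\partial_zF$ have negative real part.
\end{enumerate}
\end{assumption}

The \emph{loss} of such a rule is that of the choice map $\sigma(b)=G(z(b))$. It equals the worst exploitability of a rest point over $\G(N,n,L)$. We call a rest point of \eqref{eq:rule} \emph{linearly unstable} if its Jacobian has an eigenvalue with positive real part.

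\begin{theorem}\label{thm:stable}
Fix $n\ge2$ and $L>0$.
\begin{enumerate}
\item[(a)] Let a rule satisfy Assumption~\ref{ass:regular} and have loss below $\rho_n(2L/3)$. For every sufficiently large $N$, some game in $\G(N,n,L)$ has exactly one rest point, and it is linearly unstable. In this game, $x(t)$ fails to converge from almost every initial state.
\item[(b)] Let $\varepsilon>\Psi(\frac23L\ln n)$, or let $n=2$ and $\varepsilon>L/12$. There is a rule satisfying Assumption~\ref{ass:regular}, with loss at most $\varepsilon$, such that for all sufficiently large $N$ every game in $\G(N,n,L)$ has a rest point which is not linearly unstable. Almost every such game has an exponentially stable rest point.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:rho}, the two parts match asymptotically as $n\to\infty$. They match exactly for $n=2$ and $L\le3$.

\begin{proof}[Proof Sketch]
For (a), we split the agents into three groups. Their payoffs vary so little that each agent's response is almost linear, with slope above $3/(2L)$. The nonlinearity is supplied by the game, through the following map.

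\begin{lemma}\label{lem:twist}
For every $\kappa>1/2$ there is a bounded smooth map $f:\R^3\to\R^3$ whose first partial derivatives are at most $\kappa$ in absolute value, whose only fixed point is $0$, and for which $Df(0)$ has eigenvalues $1+\eta,\,1+\eta,\,-1/2$ with $\eta>0$.
\end{lemma}

A determinant calculation shows that the eigenvalue $1+\eta$ causes instability, whatever the internal dynamics of the rule.

For (b), we use the rule \eqref{eq:score}. The next inequality shows that at most one eigenvalue of its Jacobian can have nonnegative real part. A degree count then rules out all rest points being linearly unstable.

\begin{lemma}[Gr\"unbaum's bound \cite{cl,dl}]\label{lem:grunbaum}
Let $\omega$ be a finite measure on $\Omega$, and let $w:\Omega\to\R^2$ satisfy $\int ww^\top d\omega=I$. Then
\[
\iint|\langle w(\zeta),w(\zeta')\rangle|\,d\omega(\zeta)\,d\omega(\zeta')\le\tfrac43\,\omega(\Omega).
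\]
\end{lemma}

The Appendix contains full proofs of both lemmas and of the theorem.
\end{proof}

\subsection{Discussion of Results}

The restriction to reward information is essential. An agent who knows its payoff function could commit to a best response against a fixed reference profile. By \eqref{eq:lip} it would lose at most $2L$, for any $n$. The factor $\ln n$ arises because a reward-based agent must find good actions by reacting to rewards, and the other agents react in turn.

Each lower bound has further hypotheses. Theorem~\ref{thm:unique} assumes that rest points exist, which excludes rules that keep an ever-growing clock. Theorem~\ref{thm:forget} permits such clocks, but treats them as part of the initial condition to be forgotten. In Theorem~\ref{thm:stable}(a), the number of agents required depends on the rule. Finally, Theorem~\ref{thm:stable}(b) is a local statement, and we do not claim global convergence at that level of loss.

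\section{Comparison with Q-Learning}\label{sec:ql}

\begin{proposition}\label{prop:ql}
As $n\to\infty$, the choice map $\pi_{1/T}$ has loss $(1+o(1))\min\{1,T\ln n\}$, uniformly in $T$. The infimum of the cost of Q-Learning, over all rates $T_1,\dots,T_N>0$ which make it uniquely convergent on $\G(N,n,L)$, is $(1+o(1))\min\{1,\frac12L\ln n\}$, uniformly in $N$ and $L$.
\end{proposition}

\begin{proof}
The strategy $\pi_{1/T}(b)$ maximises reward plus $T$ times entropy, so its loss is at most $\min\{1,T\ln n\}$. Now take $b=(D,0,\dots,0)$ with $D=\min\{1,T(\ln n-\ln\ln n)\}$. The first action has probability at most $e^{D/T}/n\le1/\ln n$, so the loss is at least $(1-1/\ln n)D$.

The gain of $\pi_{1/T}$ is at most $1/(2T)$, as shown in the proof of Proposition~\ref{prop:rho}. After rescaling time, Step 1 of Theorem~\ref{thm:unique} gives unique convergence for every common rate $T>L/2$.

Conversely, put $L_0=\min\{L,1/3\}$ and choose $v\in\{-1,1\}^n$ whose mean $\bar v$ satisfies $|\bar v|\le1/n$. For $b=\frac12\one$ and $b'=b+hv$,
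\[
\TV\big(\pi_{1/T_k}(b),\pi_{1/T_k}(b')\big)=\frac{(1-\bar v^2)h}{2T_k}+o(h)\qquad(h\to0).
\]
If every $T_k$ is below $(1-n^{-2})L_0/2$, Lemma~\ref{lem:embed} gives a game in $\G(N,n,L_0)$ with two rest points whose strategies differ. So some rate is at least this large, and the first claim completes the proof.
\end{proof}

Table~\ref{tab:compare} collects the limiting costs. At $L\ln n=2$, for example, any uniquely convergent tuning of Q-Learning can lose almost the whole payoff range. The optimal rule loses half of it.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Guarantee & Limiting cost & $s=1$ & $s=2$ & $s=4$\\
\midrule
Q-Learning at the rate of \cite{hbp} & $\min\{1,s\}$ & $1$ & $1$ & $1$\\
Q-Learning, best rates for uniqueness & $\min\{1,s/2\}$ & $1/2$ & $1$ & $1$\\
Best rule for uniqueness & $\Psi(s)$ & $1/4$ & $1/2$ & $3/4$\\
Best rule for local stability & $\Psi(2s/3)$ & $1/6$ & $1/3$ & $5/8$\\
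\bottomrule
\end{tabular}
\caption{Costs as $n\to\infty$ with $s=L\ln n$ fixed. The last row is in the setting of Theorem~\ref{thm:stable}.}\label{tab:compare}
\end{table}

\section{Conclusion}

The loss of payoff which accompanies the convergence theorem of \cite{hbp} is, up to a constant factor, shared by every uniquely convergent reward-based rule. We have found the asymptotically optimal cost and shown that a first-order rule approaches it, so auxiliary states do not improve the leading term. In games with many players, fast forgetting has the same asymptotic cost, and local stability costs at least two thirds as much. It would be interesting to find the corresponding cost for agents who know their own payoff functions, but not those of the others.

\section*{Appendix}

\subsection*{Results on Choice Maps}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
Write $s=L\ln n$.

\textbf{Upper Bound.} With $x=\pi_\beta(y)$, we have $D\pi_\beta(y)=\beta(\operatorname{diag}x-xx^\top)$. Mean absolute deviation is at most standard deviation, so
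\[
\|D\pi_\beta(y)v\|_1=\beta\sum_ix_i\,|v_i-\langle x,v\rangle|\le\beta\|v\|_\infty.
\]
Thus $\pi_\beta$ has gain at most $\beta/2$, and $\sigma_L$ has gain at most $\alpha\bar\beta/4=1/L$. Next, $\langle\pi_\beta(b),b\rangle$ is the derivative in $\beta$ of $\ln\sum_ie^{\beta b_i}$. Therefore
\[
\frac1{\bar\beta}\int_0^{\bar\beta}\langle\pi_\beta(b),b\rangle\,d\beta
=\frac1{\bar\beta}\ln\Big(\frac1n\sum_ie^{\bar\beta b_i}\Big)\ge\max_ib_i-\frac{\ln n}{\bar\beta}.
\]
The loss of $\sigma_L$ is at most $1-\alpha+\alpha^2s/4=\Psi(s)$.

\textbf{Lower Bound.} We may assume $\theta_n>0$. Put $m=\lceil\ln^2n\rceil$ and $c=(\ln n-3\ln m)/m^2$. Then $m\ge4$ and $0<cm\le m^{-1/2}$. For $1\le j\le m$, let
\[
w_j=m^{-2}e^{-cj(j-1)}.
\]
Define random vectors $J,J'\in\{0,\dots,m\}^n$ by drawing the pairs $(J_i,J_i')$ independently. Each of $(j,j-1)$ and $(j-1,j)$ has probability $w_j$. The remaining probability, which is at least $1/2$, is placed on $(0,0)$. The pair $(J,J')$ is exchangeable, and $\|J-J'\|_\infty\le1$.

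Let $d(j)=\E[J_i-J_i'\mid J_i=j]$. Then $d(0)\ge-2m^{-2}$ and $d(m)=1$. For $0<j<m$,
\[
d(j)=\frac{w_j-w_{j+1}}{w_j+w_{j+1}}=\tanh(cj).
\]
Since $\tanh u\ge u-u^3$ for $u\ge0$, we have $d(j)\ge cj-m^{-3/2}$ in all cases. Also $w_m\ge m/n$, so $\E\max_iJ_i\ge m(1-e^{-m})$.

Let $\sigma$ have gain at most $1/L$ and loss $\varepsilon$. Put $M=\theta_n\min\{1,s/2\}$, $b=MJ/m$ and $b'=MJ'/m$. The bound on the loss gives $\langle\sigma(b),J\rangle\ge\max_iJ_i-m\varepsilon/M$. By exchangeability and the independence of the coordinates,
\begin{align*}
\frac{M}{mL}\ge\E\,\TV(\sigma(b),\sigma(b'))
&\ge\tfrac12\E\langle J-J',\sigma(b)-\sigma(b')\rangle
=\E\sum_i\sigma_i(b)\,d(J_i)\\
&\ge cm\Big(1-e^{-m}-\frac\varepsilon M\Big)-m^{-3/2}
\ge\frac{\ln n}m\Big(\theta_n-\frac\varepsilon M\Big).
\end{align*}
The last step uses $cm^2=\ln n-3\ln m\le\ln n$ and $e^{-m}\ln n+m^{-1/2}\le1$. Rearranging gives $\varepsilon\ge\theta_nM-M^2/s=\theta_n^2\Psi(s)$.

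\textbf{Two Actions.} Play the first action with probability $\frac12+\frac{b_1-b_2}{2L}$, clipped to $[0,1]$. For $L=1$ this is the response used in \cite{gmw}. Its gain is at most $1/L$, and its loss is at most $\max_{D\ge0}D(\frac12-\frac D{2L})=L/8$.

Conversely, a map with gain at most $1/L$ sends $(L/2,0)$ and $(0,L/2)$ to strategies at distance at most $1/2$. At one of these two vectors it plays the worse action with probability at least $1/4$, and so loses at least $L/8$.
\end{proof}

\subsection*{A Game with No Stable Rest Point}

\begin{proof}[Proof of Lemma~\ref{lem:twist}]
Let $\Pi$ be the orthogonal projection onto $\one^\perp\subset\R^3$, and let $R_\vartheta$ be the rotation by $\vartheta$ about the axis $\one$. Choose a smooth function $\vartheta(\cdot)$ which equals $0$ near $0$ and equals $\pi$ on $[1,\infty)$. For $0<\eta\le1/2$, put
\[
f^0(w)=w-\tfrac12\langle\one,w\rangle\one+\eta R_{\vartheta(\|\Pi w\|_2)}\Pi w.
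\]
The matrix of the first two terms has all entries $\pm1/2$. The derivative of the third term is uniformly $O(\eta)$. For small $\eta$, all first partial derivatives are therefore at most $\kappa$ in absolute value.

The map $f^0$ multiplies the component along $\one$ by $-1/2$. It moves the component $\Pi w$ by a vector of length $\eta\|\Pi w\|_2$. Thus $0$ is its only fixed point, and $Df^0(0)$ has the stated eigenvalues. Moreover, $f^0$ is within $2\eta$ of the linear map $(1-\eta)\Pi-\frac12(I-\Pi)$, so
\[
\|f^0(w)\|_2\le(1-\eta)\|w\|_2+2\eta.
\]
To obtain $f$, apply to each coordinate of $f^0$ a bounded smooth function which has derivative in $[0,1]$ and equals the identity on $[-3,3]$. This increases neither the norm nor the size of the partial derivatives. Every fixed point of $f$ then has norm at most $2$, and $f=f^0$ on that ball.
\end{proof}

We use the following standard fact twice.

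\medskip\noindent
$(\ast)$ Let $C^1$ self-maps of a compact cube converge in $C^1$ to a map $H$. Suppose that $H$ has a single fixed point $w^*$, which is interior, and that $I-DH(w^*)$ is invertible. Then the maps eventually have exactly one fixed point, and it tends to $w^*$.

\medskip\noindent
Indeed, fixed points exist by Brouwer's theorem and can accumulate only at $w^*$. On a small ball around $w^*$, the identity minus the map is eventually injective.

\begin{proof}[Proof of Theorem~\ref{thm:stable}(a)]
\textbf{Step 1: A Steep Direction.} The rest point $z(b)$ is unique and nondegenerate. By the implicit function theorem, $\sigma(b)=G(z(b))$ is continuous on $[0,1]^n$ and $C^2$ in its interior. Its loss is below $\rho_n(2L/3)$, so its gain exceeds $3/(2L)$. Hence there are $b\in(0,1)^n$, $v\in[-1,1]^n$ and $S\subseteq[n]$ such that
\[
\phi(u):=\sigma(b+uv)(S)\qquad\text{satisfies}\qquad g:=\phi'(0)>\frac3{2L}.
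\]
We restrict $\phi$ to an interval $[-u_0,u_0]$ on which $b+uv\in(0,1)^n$. Put $p=\phi(0)$. Since $g\ne0$, we have $0<p<1$.

Choose $\kappa\in(1/2,gL/3)$, and take $f$ and $\eta$ from Lemma~\ref{lem:twist}. For $\xi>0$, define
\[
q(m)=\frac\xi g\,f\Big(\frac{m-p\one}\xi\Big),\qquad m\in\R^3.
\]
The partial derivatives of $q$ are at most $\kappa/g<L/3$ in absolute value. For small $\xi$, its coordinates lie in $[-u_0,u_0]$. Consider the equations
\begin{equation}\label{eq:meanfield}
m_j=\phi(q_j(m)),\qquad j=1,2,3.
\end{equation}
In the variable $w=(m-p\one)/\xi$, they read $w_j=\xi^{-1}(\phi(\xi f_j(w)/g)-p)$. As $\xi\to0$, the right-hand side stays uniformly bounded and converges to $f$ in $C^1$. By $(\ast)$, we can fix $\xi$ so that $p\one$ is the only solution of \eqref{eq:meanfield}. At this solution, the right-hand side of \eqref{eq:meanfield} has derivative $Df(0)$.

\textbf{Step 2: The Game.} Split the agents into three groups whose sizes differ by at most one. For an agent $k$, let $\hat m^k\in[0,1]^3$ list, for each group, the fraction of its members other than $k$ whose action is in $S$. If $k$ belongs to group $j$, set
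\[
u_k(i,a_{-k})=b_i+v_i\,q_j(\hat m^k).
\]
The payoffs lie in $[0,1]$. The influence bound is at most $(\kappa/g)/(\lfloor N/3\rfloor-1)$, which is below $\delta=L/(N-1)$ for large $N$.

\textbf{Step 3: Uniqueness of the Rest Point.} At a rest point, agent $k$ of group $j$ has state $z(b+U_kv)$, where $U_k=\E\,q_j(\hat m^k)$. In particular $x_k(S)=\phi(U_k)$. If $k$ and $k'$ are in the same group, then $U_k$ and $U_{k'}$ are the values of one affine function, with slope at most $\delta$ in absolute value, at $x_{k'}(S)$ and $x_k(S)$ respectively. Therefore
\[
|U_k-U_{k'}|\le\delta\,\|\phi'\|_\infty\,|U_k-U_{k'}|.
\]
For large $N$, this forces all members of a group to have the same state.

Rest points thus correspond to solutions of $m_j=\phi(q_j^N(m))$. Here $q_j^N(m)$ is the mean of $q_j(\hat m^k)$ when each member of group $j'$ plays in $S$ with probability $m_{j'}$. It is a Bernstein polynomial of the smooth function $q_j$, so it converges to $q_j$ in $C^1([0,1]^3)$. By $(\ast)$, there is exactly one solution for large $N$, and it tends to $p\one$.

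\textbf{Step 4: Instability.} The subspace on which the members of each group share a state is invariant. On it, the dynamics are
\[
\dot z_j=F\big(z_j,\ b+q_j^N(m)\,v\big),\qquad m_j=G(z_j)(S),\qquad j=1,2,3.
\]
At $(z(b),b)$, put $A=\partial_zF$ and $B=(\partial_rF)v$, and let the row vector $C$ be the derivative of $z\mapsto G(z)(S)$. Implicit differentiation gives $g=-CA^{-1}B$. As $N\to\infty$, the Jacobian of the restricted system at its rest point tends to
\[
I_3\otimes A+g^{-1}Df(0)\otimes BC.
\]
The spectrum of this matrix contains that of $A'=A+(1+\eta)g^{-1}BC$. The eigenvalues of $A$ have negative real parts, so $\det(-A)>0$ and
\[
\det(-A')=\det(-A)\big(1+(1+\eta)g^{-1}CA^{-1}B\big)=-\eta\det(-A)<0.
\]
The monic characteristic polynomial of $A'$ is thus negative at $0$, and so has a positive root. By continuity of eigenvalues, the rest point is linearly unstable for large $N$.

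\textbf{Step 5: Non-Convergence.} Suppose that $x(t)\to\bar x$. By Assumption~\ref{ass:regular}.2, the state trajectory has a nonempty, compact, invariant limit set. On this set the rewards equal $r(\bar x)$, so the flow agrees with the flow under these constant rewards. By Assumption~\ref{ass:regular}.3, the latter has a globally asymptotically stable rest point, which attracts compact sets uniformly. The limit set must therefore be this single point. Hence the state converges to the unique rest point of the game.

By the centre-stable manifold theorem \cite[Theorem III.7]{shub}, every orbit which converges to a linearly unstable rest point eventually lies in a fixed $C^1$ submanifold of positive codimension. The preimages of this submanifold under the flow at integer times have measure zero, and so does their union.
\end{proof}

\subsection*{A Rule with Stable Rest Points}

Lemma~\ref{lem:grunbaum} is known. For completeness we include a short proof by a polynomial majorant, in the manner of \cite{dl}.

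\begin{proof}[Proof of Lemma~\ref{lem:grunbaum}]
With $c=|\cos\vartheta|$,
\[
\tfrac23+\tfrac7{18}\cos2\vartheta-\tfrac1{18}\cos4\vartheta-c=\tfrac49(1-c)(c-\tfrac12)^2(c+2)\ge0.
\]
Write $w=Re^{i\vartheta}$, and rotate the plane so that $\int Re^{2i\vartheta}d\omega$ is real. Apply the inequality to differences of angles and integrate. The term in $\cos4\vartheta$ contributes $-\frac1{18}|\int Re^{4i\vartheta}d\omega|^2\le0$. So the double integral is at most
\[
\tfrac23\Big(\int R\,d\omega\Big)^2+\tfrac7{18}\Big(\int R\cos2\vartheta\,d\omega\Big)^2.
\]
Since $\int ww^\top d\omega=I$, the functions $R$ and $R\cos2\vartheta$ are orthogonal in $L^2(\omega)$ and have squared norms at most $2$. Bessel's inequality for the constant function $1$ bounds the sum of the two squared integrals by $2\omega(\Omega)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}(b)]
\textbf{Step 1: The Rule.} Choose $L'>2L/3$ with $\Psi(L'\ln n)<\varepsilon$, and use \eqref{eq:score} on $Z=\R^n$ with $\sigma=\sigma_{L'}$. Assumption~\ref{ass:regular} holds, and the loss is below $\varepsilon$. By \eqref{eq:mixed},
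\begin{equation}\label{eq:cov}
D\sigma(y)=\int_\Delta(\operatorname{diag}x-xx^\top)\,d\mu_y(x)
\end{equation}
for a nonnegative measure $\mu_y$ of mass at most $2/L'$.

In the case $n=2$, $\varepsilon>L/12$, choose instead $L'>2L/3$ with $L'/8<\varepsilon$. Play the first action with probability $\chi(y_1-y_2)$, where $\chi$ is a mollification of $u\mapsto\frac12+\frac u{2L'}$ clipped to $[0,1]$. A fine enough mollification has loss below $\varepsilon$. Equation \eqref{eq:cov} holds with mass $4\chi'\le2/L'$ placed at the uniform strategy.

\textbf{Step 2: At Most One Unstable Direction.} The Jacobian of \eqref{eq:score} is $W\Sigma-I$, where $\Sigma$ is block diagonal with blocks $D\sigma(y_l)$ and $W_{ki,lj}=\partial r_{ki}/\partial x_{lj}$. For fixed $k,i,l$, these entries lie in an interval of length $\delta$. Since $\one^\top D\sigma=0$, subtracting its midpoint leaves $W\Sigma$ unchanged. We may thus assume $|W_{ki,lj}|\le\delta/2$.

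Define a measure on triples $(l,x,j)$ by $d\omega=x_j\,d\mu_{y_l}(x)$. Its mass is at most $2N/L'$. Let $e_{lj}$ be the corresponding coordinate vector of $\R^{Nn}$, and let $\psi$ be the vector $e_j-x$ placed in block $l$. By \eqref{eq:cov},
\[
\Sigma=\int\psi\psi^\top d\omega=\int e_{lj}\psi^\top d\omega.
\]
Suppose that $W\Sigma$ has two eigenvalues with real part at least $1$, counted with algebraic multiplicity. Then it has a real invariant plane $V$ on which it is invertible and has trace at least $2$. Invertibility implies that the positive semidefinite form $\Sigma$ is positive definite on $V$. Take a $\Sigma$-orthonormal basis $v_1,v_2$ of $V$ and put $w=(\psi^\top v_1,\psi^\top v_2)$. Then $\int ww^\top d\omega=I$. Writing primes for a second triple, Lemma~\ref{lem:grunbaum} gives
\[
\operatorname{tr}(W\Sigma|_V)=\sum_{a=1}^2v_a^\top\Sigma W\Sigma v_a
=\iint W_{lj,l'j'}\langle w,w'\rangle\,d\omega\,d\omega'
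\le\frac\delta2\cdot\frac43\cdot\frac{2N}{L'}
=\frac{4L}{3L'}\cdot\frac N{N-1}.
\]
For large $N$ this is below $2$, a contradiction. So $W\Sigma$ has at most one eigenvalue with real part at least $1$, and such an eigenvalue is real. Consequently, every linearly unstable rest point has $\det(I-W\Sigma)<0$, and every rest point with $\det(I-W\Sigma)>0$ is exponentially stable.

\textbf{Step 3: Degree Count.} The rest points are the zeros of $y\mapsto y-r(\sigma(y_1),\dots,\sigma(y_N))$. This map is a bounded perturbation of the identity, so it has degree $1$. If all its zeros were linearly unstable, they would all be regular with negative Jacobian determinant, which is impossible.

If all zeros are regular, one has positive determinant and is exponentially stable. By Sard's theorem, all zeros become regular after adding almost any constant vector to the rewards. By Fubini's theorem, they are therefore regular in almost every game.
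\end{proof}

\end{document}
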